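# How Many Parameters Does a Globally Convergent Policy Gradient Method Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration with compatible function approximation is guaranteed only to become stationary, and this may seem to be the price of having far fewer parameters than states. We ask how many parameters are needed to approach the best of *all* policies, from almost every initial point, when the approximator is fixed before the MDP is known. For almost every MDP, two parameters suffice, whatever the numbers of states and actions, and one does not. For every MDP with $n$ states and two actions, the number needed is within 2 of $\sqrt{2n}$. With $m$ actions it lies between $\sqrt{2n}-2$ and $\sqrt{2n(m-1)}+2$. The cost of using few parameters is time: with $l$ parameters, the worst case is exponential in $n/l$.

---

Sutton, McAllester, Singh, and Mansour (2000) showed that policy iteration with a compatible critic follows the exact gradient of performance. They allowed any policy approximator with bounded second derivatives, had in mind a number of parameters $l$ much smaller than the number of states $n$, and concluded that the gradient tends to zero. Their theorem treats all such approximators alike. Here we ask what the best one can do. How small can $l$ be if the same iteration is to find an optimal policy?

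Representation alone does not decide this. A single curve can pass arbitrarily close to every policy, but gradient ascent along it gets stuck. The guarantees we know of that hold for arbitrary rewards and dynamics use at least as many parameters as a table. This includes the global convergence of the softmax parameterization from a start distribution with full support (Agarwal et al., 2021; Mei et al., 2020). Guarantees for smaller classes assume a match between the class and the problem, such as closure under policy improvement (Bhandari and Russo, 2019) or features that preserve the order of the rewards (Mei et al., 2023). Levin, Kileel, and Boumal (2022) study when a given parameterization preserves local optimality.

We show that no match between class and problem is needed, and that the answer depends sharply on whether a null set of MDPs may be ignored. If it may, an actor with two parameters and a critic with two weights suffice. If it may not, about $\sqrt{2n}$ parameters are necessary and, for two actions, sufficient. For example, with a million states and two actions, 1415 parameters can solve every MDP and 1412 cannot.

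Both constructions make gradient ascent carry out classical policy iteration, with past decisions stored in the position of the parameter vector. Designing a model so that gradient descent emulates an algorithm is an idea used by Abbe and Sandon (2020), who use many parameters as memory. Our geometric devices are borrowed from the symbolic dynamics of the exponential map (Devaney and Krych, 1984) and from the corrugations of Nash (1954). The results concern exact gradients, and the constructions are not meant as practical architectures.

## 1 Performance in Logit Coordinates

Fix $n$ states and actions $1,\dots,m$, with $m\ge2$. An MDP consists of transition probabilities $\mathcal P^a_{ss'}$, expected rewards $\mathcal R^a_s$, and one of two objectives.

- In the *start-state* formulation, $0<\gamma<1$ and $d^\pi(s)=\sum_t\gamma^t\Pr\{s_t=s\mid s_0,\pi\}$.
- In the *average-reward* formulation, we assume that some state $s_0$ can be reached from every state under every policy. Then $d^\pi$ is the stationary distribution, and we normalize values by $V^\pi(s_0)=0$.

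In both cases $\rho(\pi)=\sum_{s,a}d^\pi(s)\pi(s,a)\mathcal R_s^a$, and $\rho^*$ is its maximum over all policies. Call a state *live* if it can be reached from $s_0$. The live states are closed under all actions and carry every $d^\pi$.

A *parameterization* is a $C^2$ map from $\theta\in\mathbb R^l$ to policies with $\pi(s,a)>0$, whose first and second derivatives are bounded. For each MDP, $\nabla\rho$ is then bounded and has a Lipschitz constant $L$. By Theorem 2 of Sutton et al., policy iteration with the fitted compatible critic $w^T\nabla\log\pi(s,a)$ is

$$\theta_{t+1}=\theta_t+\alpha_t\nabla\rho(\theta_t).\tag{1}$$

We allow any step sizes with $0<\alpha_t\le1/(2L)$ and $\sum_t\alpha_t=\infty$. A parameterization *solves* an MDP if, for every such sequence, $\rho(\theta_t)\to\rho^*$ for Lebesgue-almost every $\theta_0$.

Join successive iterates by line segments, and call the result the *path*. On the $t$-th segment the gradient differs from $\nabla\rho(\theta_t)$ by at most $|\nabla\rho(\theta_t)|/2$. Hence, along the path,

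$$d\rho\ \ge\ \tfrac12|\nabla\rho|\,|d\theta|,\qquad\text{and so}\qquad\int|\nabla\rho|\,|d\theta|<\infty.\tag{2}$$

The quantity $|\nabla\rho||d\theta|$ is unchanged by a conformal change of coordinates.

We describe policies by $N=n(m-1)$ logits $z_i$, indexed by pairs $i=(s,a)$ with $a<m$. An index is live if its state is. Put $p_i=1/(1+e^{-z_i})$, $p_{sm}=1$, and

$$\pi(s,a)=p_{sa}\prod_{b<a}(1-p_{sb}).$$

Every policy arises from some $p\in[0,1]^N$. Write $R$ for performance as a function of $p$ or of $z$, and let $g_i=\partial R/\partial z_i$. Define $U_{sm}=Q^\pi(s,m)$ and

$$U_{sa}=p_{sa}Q^\pi(s,a)+(1-p_{sa})U_{s,a+1},\qquad \Delta_{sa}=Q^\pi(s,a)-U_{s,a+1},$$

$$D_{sa}=d^\pi(s)\prod_{b<a}(1-p_{sb}).$$

These functions are continuous on the closed cube.

**Lemma 1.** For all $p,p'$,

$$R(p')-R(p)=\sum_iD_i(p')\,(p_i'-p_i)\,\Delta_i(p).\tag{3}$$

In particular, $g_i=D_ip_i(1-p_i)\Delta_i$. We have $D_i=F_i/F$, where $F>0$ and $F_i\ge0$ are multi-affine on the cube. For live $i$, the product $F\Delta_i$ does not depend on $p_i$. Finally,

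$$\left|\frac{\partial^2R}{\partial z_i\partial z_j}\right|\le|g_i|+|g_j|+\delta_{ij}|g_i|,\qquad\text{hence}\qquad |v^T\nabla_z^2R\,v|\le3\|v\|_1\sum_i|g_iv_i|.\tag{4}$$

**Proof:** Averaging the Bellman equation of $\pi$ against $d^{\pi'}$ gives the performance difference identity (Kakade and Langford, 2002),

$$\rho(\pi')-\rho(\pi)=\sum_sd^{\pi'}(s)\sum_a(\pi'-\pi)(s,a)\,Q^\pi(s,a).$$

Telescoping the recursion for $U$ turns this into (3).

The row vector $d^\pi$ solves $d^\pi A=b$ for a constant $b$. Here $A$ is $I-\gamma\mathcal P^\pi$ in the start-state formulation, and $I-\mathcal P^\pi$ with one column replaced by ones in the average-reward formulation. The matrix $A$ is invertible, and its row $s$ is multi-affine in the variables $p_{s\cdot}$ and involves no others. Cramer's rule gives $D_i=F_i/F$ with $F=|\det A|$ and with $F_i$ independent of $p_i$.

Apply (3) in both directions to interior points that differ only in a live coordinate $i$. This gives $D_i(p')\Delta_i(p)=D_i(p)\Delta_i(p')$. So $F\Delta_i$ is independent of $p_i$, on the closed cube as well by continuity.

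For live $i$ and $j$, differentiating (3) twice gives

$$\partial_i\partial_jR=g_i\,\partial_j\log D_i+g_j\,\partial_i\log D_j+\delta_{ij}(1-2p_i)g_i.$$

A nonzero affine function of $p_j$ that is nonnegative on $[0,1]$ has logarithmic $z_j$-derivative in $[-p_j,1-p_j]$. Thus $|\partial_j\log D_i|\le1$. Since $R$ does not depend on the other indices, (4) follows. Q.E.D.

## 2 Tools for Global Convergence

The first tool says that asymptotically greedy updates of one logit at a time reach the optimum. Let $j(1),j(2),\dots$ run cyclically through the $N$ indices.

**Lemma 2.** Let $\mathcal K$ be a set of positive integers containing arbitrarily long runs of consecutive integers. Let points $p^k$ be given for $k\in\mathcal K\cup(\mathcal K+1)$, with $R(p^k)\to\rho_\infty$. Suppose that, as $k\to\infty$ in $\mathcal K$:

1. $\max_{i\ne j(k)}|p_i^{k+1}-p_i^k|\to0$;
2. along any subsequence on which $j(k)=j$ is a fixed live index and $\Delta_j(p^k)$ has a positive (negative) limit, $p_j^{k+1}$ tends to 1 (to 0).

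Then $\rho_\infty=\rho^*$.

**Proof:** A diagonal limit of longer and longer runs gives an infinite sequence of policies, all with performance $\rho_\infty$. Its steps change one coordinate at a time, in cyclic order. A live coordinate is set to 1 if $\Delta_j>0$ and to 0 if $\Delta_j<0$.

Restrict attention to the live states. For consecutive policies $\pi,\pi'$ we have $e(s):=\sum_a(\pi'-\pi)(s,a)Q^\pi(s,a)\ge0$, and

$$V^{\pi'}-V^\pi=e+\gamma\mathcal P^{\pi'}(V^{\pi'}-V^\pi),$$

with $\gamma=1$ for average reward. Unroll this equation, stopping at $s_0$ in the average-reward case. It gives $V^{\pi'}\ge V^\pi$. So the values converge, to $V_\infty$ and $Q_\infty$ say.

By downward induction on $a$, we have $U_{sa}\to\max_{b\ge a}Q_\infty(s,b)$. Indeed, the claim for $a+1$ implies that $\Delta_{sa}$ converges. If its limit is nonzero, then $p_{sa}$ is eventually greedy. If its limit is zero, then $p_{sa}$ does not affect the limit of $U_{sa}$.

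Taking $a=1$ gives $V_\infty(s)=\max_aQ_\infty(s,a)$. The performance difference identity, with $\pi'$ optimal, now gives $\rho^*\le\rho_\infty$. Q.E.D.

The second tool supplies bounded derivatives while preserving (2) where we need it. A *shell* is a closed region between two spheres centered at the origin.

**Lemma 3.** Let $B$ be $\mathbb R^l$ or its open unit ball, and let $Z:B\to\mathbb R^N$ be $C^2$. Let $\Sigma_1,\Sigma_2,\dots$ be disjoint shells, in increasing order, that leave every compact subset of $B$. There is a radial diffeomorphism $\Psi:\mathbb R^l\to B$ that is a multiple of the identity on each $\Psi^{-1}(\Sigma_h)$ and for which $Z\circ\Psi$ has bounded first and second derivatives.

**Proof:** Choose smooth functions $0\le\beta_h\le1$ of the radius, supported inside the gap before $\Sigma_h$ and equal to 1 on an interval. Put $\Psi(\theta)=f(|\theta|)\theta/|\theta|$, where $f(r)=r$ near zero and

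$$rf'=f\cdot\Big(1-\sum_h(1-\delta_h)\beta_h(f)\Big),\qquad0<\delta_h<1.$$

On each shell $f$ is proportional to $r$. For $r\ge1$, the first two derivatives of $Z\circ\Psi$ are at most $C(f)/r$, where the function $C$ is locally bounded and independent of the $\delta_h$.

Choose the $\delta_h$ in turn. Make $\delta_h$ so small that, when $f$ reaches $\Sigma_h$, the radius $r$ exceeds both $h$ and the supremum of $C$ up to $\Sigma_{h+1}$. Q.E.D.

The third tool is a version of the familiar avoidance of strict saddles (Lee et al., 2016; Panageas, Piliouras, and Wang, 2019).

**Lemma 4.** Suppose that $\nabla^2\rho$ has a positive eigenvalue at every stationary point. Suppose also that the stationary points are isolated, or that $\rho$ is real analytic. Then the path tends to infinity for almost every $\theta_0$.

**Proof:** First, the iterates either converge or tend to infinity. For analytic $\rho$ this is Theorem 3.2 of Absil, Mahony, and Andrews (2005). It applies because each nonzero step gains at least $\frac12|\nabla\rho(\theta_t)||\theta_{t+1}-\theta_t|>0$. If the stationary points are isolated, any limit point is surrounded by arbitrarily small annuli free of them, and by (2) each annulus is crossed finitely often. A finite limit is stationary because $\sum\alpha_t=\infty$.

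At a stationary point, let $\lambda$ be the least positive eigenvalue of the Hessian. Take a ball about it on which the Hessian varies by at most $\lambda/8$. For two trajectories that stay in the ball, split their difference as $v^++v^-$ along the positive and nonpositive eigenspaces. If $|v_t^+|\ge|v_t^-|$, then

$$|v_{t+1}^+|\ge(1+\tfrac34\alpha_t\lambda)|v_t^+|,\qquad|v_{t+1}^-|\le(1+\tfrac14\alpha_t\lambda)|v_t^+|.$$

The inequality therefore persists, and the difference is unbounded unless it is zero. So the points that stay in the ball from a given time on lie on a Lipschitz graph of positive codimension.

Countably many such balls cover the stationary points, and each update (1) is a diffeomorphism. Thus only a null set of initial points converge. Since steps are bounded, the path tends to infinity whenever the iterates do. Q.E.D.

## 3 Two Parameters Solve Almost Every MDP

Let $\varepsilon=1/20$. Call an MDP *tie-free* if $g_i(v)\ne0$ for every $i$ and every $v\in\varepsilon\mathbb Z^N$.

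For any dynamics under which all states are live, almost every reward is tie-free. To see this, note that $g_{sa}(v)$ is linear in the reward. It is not the zero functional: the reward $\mathcal R_s^b=\mathbf 1\{b=a\}-\pi(s,a)$, with zero reward in other states, gives $V^\pi=0$ and $\Delta_{sa}=1$. So only countably many hyperplanes are excluded.

**Theorem 1 (Two Parameters).** For all $n$ and $m$, there is a smooth parameterization with $l=2$ that solves every tie-free MDP. If $m^n\ge3$, every parameterization with $l=1$ fails, from every initial point, on a nonempty open set of MDPs.

**Proof:** *Construction.* Choose a smooth convex function $E$ with $E(u)=0$ for $u\le-2$, $E'(u)>0$ for $u>-2$, and $E(u)=e^u$ for $u\ge0$. For $\zeta\in\mathbb R^2$, define $\zeta_k=(x_k,y_k)$ by $\zeta_1=\zeta$ and

$$\zeta_{k+1}=E(|y_k|-b_k)\,(\sin x_k,\ \cos x_k),\qquad b_k=4+\max_{|\zeta|\le k}|y_k|.$$

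Choose smooth odd functions $\sigma_k$ that are linear on $[-1,1]$ and equal to 1 on $[b_k,\infty)$. Require also that $0<\sigma_k'\le1$ on $(-b_k,b_k)$ and $\sigma_k''\le-\sigma_k'$ on $[b_k-2,b_k]$.

Let the sequence $i_1,i_2,\dots$ consist of $1!$ copies of $j(1)$, then $2!$ copies of $j(2)$, and so on. With $e_i$ the coordinate vectors, put

$$Z(\zeta)=\varepsilon\sum_k\sigma_k(y_k)\,e_{i_k}.$$

On $|\zeta|\le k$ all terms after the $k$-th vanish, so $Z$ is smooth. Our logits are $Z\circ\Psi$, where $\Psi$ comes from Lemma 3 with the shells $2h\le|\zeta|\le2h+1$. We follow the path in the $\zeta$-plane.

The *depth* of $\zeta$ is the least $k$ with $|y_k|<b_k$. At a point of depth $k$, the differential of $\zeta\mapsto\zeta_k$ is a similarity with ratio at least 1. Writing $(x,y)=\zeta_k$, we have there

$$Z=v+\varepsilon\sigma_k(y)e_{i_k}+\varepsilon\sigma_{k+1}'(0)E(|y|-b_k)\cos x\;e_{i_{k+1}},\qquad v=\varepsilon\sum_{h<k}\operatorname{sgn}(y_h)e_{i_h}.\tag{5}$$

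Let $\rho_{k,v}(x,y)$ be the performance of these logits, on the closed strip $|y|\le b_k$. It is periodic in $x$.

*Every stationary point is a nondegenerate saddle.* Fix a tie-free MDP. By Lemma 1, $g_i$ has a constant nonzero sign on each line in direction $e_i$ through a point of $\varepsilon\mathbb Z^N$. When $|y|\le b_k-2$ or $|y|=b_k$, the point (5) lies on such a line, and its differential is nonzero and directed along that line. So no such point is stationary.

In the remaining region, $u=|y|-b_k$ lies in $(-2,0)$. Write (5) as $v+A(u)e_i+B(u)\cos x\,e_{i'}$. Then

$$0<|A'|\le\varepsilon,\quad0<B'\le\varepsilon,\quad B>0,\quad B''/B'-A''/A'\ge1.$$

At a stationary point,

$$g_{i'}\sin x=0,\qquad g_iA'+g_{i'}B'\cos x=0.$$

If $g_{i'}=0$, then $g_i=0$ too. By (3), $R$ would be constant on $v+\operatorname{span}(e_i,e_{i'})$, contradicting $g_i(v)\ne0$. Hence $\sin x=0$ and $c:=g_{i'}\cos x\ne0$. At such a point,

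$$\rho_{xx}=-cB,\qquad\rho_{xu}=0,\qquad\big|\rho_{uu}-cB'(B''/B'-A''/A')\big|\le12\varepsilon|c|B',$$

the last by (4). Since $12\varepsilon<1$, the derivatives $\rho_{xx}$ and $\rho_{uu}$ have opposite signs. Here $|y|>2$, so the depth and $v$ are locally constant and $\zeta_k$ is a local coordinate.

By Lemma 4, almost every path tends to infinity. Fix such a path, and let $\rho_\infty$ be its limiting performance.

*The depth along the path is unbounded.* Otherwise only finitely many functions $\rho_{k,v}$ occur, each with finitely many stationary points per period. Choose $\delta<1/4$ so that, for each of these functions, the closed discs of radius $2\delta$ about its stationary points are disjoint and lie in $2<|y|<b_k$. Outside the discs of radius $\delta$, we have $|\nabla\rho_{k,v}|\ge c_0>0$.

Consider a crossing of a shell. If it avoids the discs of radius $\delta$, it contributes at least $c_0$ to the integral in (2).

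Suppose instead that it meets one. On either half-plane $\pm y>1$, an inverse branch of $\zeta_h\mapsto\zeta_{h+1}$ is a logarithm, up to isometry. It is 1-Lipschitz and maps into one of the same two half-planes. So the disc of radius $2\delta$ lifts conformally to a neighborhood of the meeting point with diameter less than 1. The crossing cannot stay in that neighborhood. It therefore traverses the annulus between the two discs and contributes at least $c_0\delta$.

The path crosses infinitely many shells, which contradicts (2).

*Increasing depth forces improvement.* Let $k_0$ be the depth of the initial point. Take a point of the path with depth greater than $k$, and define $v_h=\varepsilon\sum_{h'\le h}\operatorname{sgn}(y_{h'})e_{i_{h'}}$ using the signs at that point.

Fix $h$ with $k_0<h\le k$. Initially $|y_h|<1$, so there is a last time before the chosen point at which $|y_h|=1$. From then until the chosen point, the signs of $y_1,\dots,y_h$ are constant, and the first $h-1$ terms of $Z$ sum to $v_{h-1}$. Until $|y_h|$ next reaches 2, we have $Z=v_{h-1}+\varepsilon\sigma_h(y_h)e_{i_h}$. Performance is strictly monotone on this line and cannot decrease along the path. Therefore

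$$v_h=v_{h-1}+\varepsilon\operatorname{sgn}\big(g_{i_h}(v_{h-1})\big)e_{i_h},\qquad R(v_{h-1})\le\rho_\infty.\tag{6}$$

There are finitely many possibilities for $v_{k_0}$, and $k$ is arbitrary. So some infinite sequence satisfies (6) for all $h>k_0$, and $R$ increases along it.

During the block of $k!$ copies of $j(k)$, the sign in (6) is constant. That logit moves by $\varepsilon k!$ in the greedy direction, from a value that is $O((k-1)!)$. The other logits do not move. Lemma 2, applied at the starts of the blocks, gives $R(v_h)\to\rho^*$. Hence $\rho_\infty=\rho^*$.

*One parameter.* At most two policies are limits of $\pi_\theta$ as $\theta\to\pm\infty$. Choose a deterministic policy $\bar\pi$ that is not one of them. It is the unique optimal policy on a nonempty open set of MDPs.

When $l=1$, the derivative keeps its sign along the path, so the path is monotone. If $\rho(\theta_t)\to\rho^*$, then $\pi_\theta\to\bar\pi$ along the whole path. This is impossible at infinity by the choice of $\bar\pi$, and impossible at finite $\theta$ because $\pi_\theta>0$. Q.E.D.

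## 4 Solving Every MDP

The approximator of Theorem 1 moves at most two logits at a time, so a tie can create a plateau. The next result shows that the exceptional MDPs cannot be removed cheaply, even if the initialization is confined to a chosen open set.

**Theorem 2 (Lower Bound).** Suppose that $l(l+3)/2\le n$. Take any parameterization, any nonempty open set $O\subset\mathbb R^l$, and either formulation. There is an MDP for which $\lim_t\rho(\theta_t)<\rho^*$ for all $\theta_0$ in a nonempty open subset of $O$ and all allowed step sizes.

**Proof:** Put $f_s(\theta)=\pi(s,1,\theta)$. Choose $\theta^*\in O$ near which $(f_s)_{s\in T}$ has constant rank for every set of states $T$. Such points form a dense open set.

Let $w_s=\mathbf 1\{s=s_0\}+\gamma/(n(1-\gamma))$ in the start-state formulation. For average reward, let $w_s=1/n$ and $\gamma=1$. Consider the conditions

$$\sum_sw_sc_s\nabla f_s(\theta^*)=0,\qquad\sum_sw_sc_s\nabla^2f_s(\theta^*)=-\lambda I\quad\text{for some }\lambda.$$

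These are $l(l+3)/2-1<n$ linear equations in $c$. Choose a nonzero solution, scaled so that $\lambda\ge0$ and $|c_s|\le1/n$. Define

$$\mathcal R_s^a=c_s\big(\mathbf 1\{a=1\}-f_s(\theta^*)\big),\qquad\mathcal P^a_{ss'}=\frac{1+\mathcal R_s^a}{n}-\mathcal R_s^a\,\mathbf 1\{s'=s\}.$$

All transition probabilities are positive. The expected reward in state $s$ is $y_s=c_s(f_s-f_s(\theta^*))$. The balance equations read $d^\pi(s)(1+\gamma y_s)=w_s+\gamma\rho/n$. Together with $\rho=\sum_sd^\pi(s)y_s$, they give

$$\rho=\sum_s\frac{w_sy_s}{1+\gamma y_s}\bigg/\frac1n\sum_s\frac1{1+\gamma y_s}.$$

At $\theta^*$, therefore, $\rho=0$, $\nabla\rho=0$, and

$$\nabla^2\rho=-\lambda I-2\gamma\sum_sw_sc_s^2\,\nabla f_s\nabla f_s^T.$$

Also $\rho^*>0$, since every state with $c_s\ne0$ has an action with positive reward and the other states have zero reward.

If $\lambda>0$, then $\theta^*$ is a nondegenerate local maximum. If $\lambda=0$, note that $\rho$ depends only on those $f_s$ with $c_s\ne0$. The constant rank theorem gives local coordinates $(u,u')$ in which these functions depend only on $u$, with injective differential. Then $\rho$ depends only on $u$ and has a nondegenerate maximum in $u$.

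In both cases, $\rho\le0$ and $|\nabla\rho|^2\ge b|\rho|$ on a ball about $\theta^*$, for some $b>0$. By (2), the length of the path before it leaves the ball is at most $4\sqrt{|\rho(\theta_0)|/b}$. A path that starts near $\theta^*$ therefore never leaves. Q.E.D.

The count of first and second derivatives used here is the one behind Kuiper's (1970) bound for tight immersions. By itself it yields only a semidefinite Hessian. The choice of transitions supplies the concavity that makes the point attracting, with no regularity assumption on the approximator. For two actions, the count is almost exactly attainable.

**Theorem 3 (Upper Bound).** If $l(l-1)/2\ge n(m-1)$, there is a real-analytic parameterization on $\mathbb R^l$ that solves every MDP, in both formulations.

**Proof:** See the appendix.

No exploratory start distribution is assumed. By Theorems 2 and 3, the least number $l^*$ of parameters that solves every MDP satisfies

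$$\sqrt{2n}-2<l^*<\sqrt{2n(m-1)}+2.$$

For $m=2$, the two theorems confine $l^*$ to three consecutive integers. For larger $m$ a factor of about $\sqrt{m-1}$ remains, and we do not know whether $l^*$ must grow with $m$.

## 5 The Cost in Time

Our constructions converge very slowly. A volume argument shows that exponential time cannot be avoided with so few parameters.

**Theorem 4 (Time Lower Bound).** Suppose that $|\nabla\pi(s,a)|\le B$ everywhere. Fix a distribution for $\theta_0$, the step sizes, and a time $t$, and let $\tau=\sum_{t'<t}\alpha_{t'}$. There is an average-reward MDP with rewards $\pm1$ and $\rho^*=1$ for which

$$\Pr\{\rho(\theta_t)\ge\tfrac12\}\le(1+32B^2\tau)^l\,e^{-n/32}.$$

**Proof:** Let all transitions be uniform. In state $s$, give action 1 the reward $\eta_s$ and the other actions the reward $-\eta_s$, where the $\eta_s$ are independent uniform signs. Then $\rho=\frac1n\sum_s\eta_s(2\pi(s,1)-1)$ is $2B$-Lipschitz, so $|\theta_t-\theta_0|\le2B\tau$.

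This ball has a $1/(8B)$-net with at most $(1+32B^2\tau)^l$ points, chosen independently of the signs. If $\rho(\theta_t)\ge1/2$, some net point has $\rho\ge1/4$. By Hoeffding's inequality, each net point does so with probability at most $e^{-n/32}$. The bound thus holds on average over the signs, and hence for some choice of them. Q.E.D.

## Appendix: Proof of Theorem 3

We build nearly harmonic logits on hyperbolic space. All of them vary at once, which makes every stationary point a strict saddle. At each stage, one of them varies far more than the others, which forces a greedy update.

Let $\mathbb H=\{\xi=(x,y):x\in\mathbb R^{l-1},\ y>0\}$, with metric $ds=|d\xi|/y$. Distances are hyperbolic, and $r(\xi)$ is the distance from $o=(0,1)$. Derivatives are Euclidean, and we write $Jf=(y\nabla f,\ y^2\nabla^2f)$. If $f$ is harmonic in the Euclidean sense, the second component is trace-free. Then $Jf$ lies in a space $\mathcal J$ of dimension $l(l+3)/2-1$.

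We use two standard results.

- *Analytic approximation* (Whitney, 1934). A $C^2$ function on $\mathbb R^l$ can be approximated by a real-analytic one, together with its first two derivatives, within any positive continuous error function.
- *Stability of local quasi-geodesics* (Coornaert, Delzant, and Papadopoulos, 1990, Chapter 3). For each $c>0$ there are $n_0,c',C>0$ with the following property. Suppose that a sequence in $\mathbb H$ satisfies $c(v-u)\le\operatorname{dist}(\xi_u,\xi_v)\le2(v-u)$ whenever $0\le v-u\le n_0$. Then for all $u<v$ we have $\operatorname{dist}(\xi_u,\xi_v)\ge c'(v-u)-C$, and $\{\xi_u,\dots,\xi_v\}$ is within Hausdorff distance $C$ of the geodesic $[\xi_u,\xi_v]$.

### Harmonic functions with independent derivatives

Let $e_\omega(x,y)=\exp(\mathrm i\,\omega\cdot x-|\omega|y)$. For an integer $M\ge2$, let $\mathcal V$ be the real span of the real and imaginary parts of the $e_\omega$ with $\omega\in\mathbb Z^{l-1}$ and $0<|\omega|\le M^3$. For $P\in\mathcal V$, put

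$$H^P(\xi)=\sum_{k\in\mathbb Z}\big[P(M^k\xi)-P(M^ko)\big].$$

This function is harmonic, and $JH^P$ is bounded.

**Lemma 5.** If $N\le l(l-1)/2$, there are $M$, functions $P_1,\dots,P_N\in\mathcal V$, and $w\in(0,1)$ with the following property. For all $c\in\mathbb R^N$ and $\xi\in\mathbb H$, the function $H=\sum_ic_iH^{P_i}$ satisfies:

(a) $|JH(\xi)|\ge\|c\|_1$;

(b) for some $t\in(0,1]$, we have $y|\nabla H|\ge\|c\|_1$ at all points whose distance from $\xi$ lies in $[t,t+w]$.

**Proof:** Let $\Omega$ be the closed ball of radius 2 about $o$, and let $q=N+2l-1$. A *test* is one of the following linear maps on harmonic functions:

$$f\mapsto Jf(o)\in\mathcal J,\qquad\text{or}\qquad f\mapsto(\nabla f(\xi_1),\dots,\nabla f(\xi_q))\in\mathbb R^{lq},\quad\text{where }r(\xi_u)=u/q.$$

Each test is onto when restricted to the span of the real and imaginary parts of all $e_\eta$ with $\eta\in\mathbb R^{l-1}\setminus\{0\}$. To see this, put $\nu=(\mathrm i\eta,-|\eta|)$.

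- An annihilator $(v,B)\in\mathcal J$ of the first test satisfies $v\cdot\nu+\nu^TB\nu=0$ for all $\eta$. By homogeneity both terms vanish. Hence $v=0$ and $B$ is a multiple of the identity. Being trace-free, $B$ is zero.
- An annihilator of the second test satisfies $\sum_u(v_u\cdot\nu)e^{\nu\cdot\xi_u}=0$. For generic $\eta$ the exponents are distinct. Scaling $\eta$ and using the independence of exponentials gives $v_u\cdot\nu=0$ for generic $\eta$, so $v_u=0$.

By compactness, one finite set $\Lambda$ of frequencies makes all tests onto. This remains true under small perturbations of the first and second derivatives of these $e_\eta$ on $\Omega$.

Let $X$ be the compact set of all $\chi=(y,(x_k)_{k\in\mathbb Z})$ with $M^{-2}\le y\le M^{-1}$, $x_k\in(\mathbb R/2\pi\mathbb Z)^{l-1}$, and $x_{k+1}=Mx_k$. Define

$$H_\chi^P(x',y')=\sum_k\big[P(x_k+M^kyx',\,M^kyy')-P(x_k,M^ky)\big].$$

The series converges in $C^3(\Omega)$, uniformly in $\chi$. For any $(x,y)\in\mathbb H$, compose $H^P$ with the isometry $(x',y')\mapsto(x+yx',yy')$. After a shift of the index $k$, the result is some $H_\chi^P$ plus a constant. It therefore suffices to study the functions $H_\chi^P$ on $\Omega$.

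Given $\chi$ and $\eta\in\Lambda$, choose an integer vector $\omega$ with $|y\omega-\eta|\le\sqrt l/M$, and take $P=e^{-\mathrm i\omega\cdot x_0}e_\omega$. The term $k=0$ is $e_{y\omega}$ plus a constant. The other terms contribute $O(1/M)$ in total to the first and second derivatives. Fix $M$ large. Then every test of $H_\chi^P$ is onto as a function of $P\in\mathcal V$, and uniformly so by compactness.

We finish with a covering argument in the style of Sauer, Yorke, and Casdagli (1991). Draw $(P_1,\dots,P_N)$ uniformly from the unit ball of $\mathcal V^N$. Fix $\chi$, a vector $c$ with $\|c\|_1=1$, and a test whose range has dimension $d$. The probability that this test of $\sum_ic_iH_\chi^{P_i}$ has size $O(\delta)$ is $O(\delta^d)$.

Take $\delta=M^{-h}$. Specify $y$ to within $\delta$ and $x_{-h}$ to within $\delta^2$. This divides $X$ into $O(\delta^{-(2l-1)})$ cells. On each cell, $H_\chi^P$ varies by $O(\delta)$ in $C^2(\Omega)$. Indeed, the terms with $k<-h$ total $O(\delta)$. For $k\ge-h$, the point $x_k$ varies by $O(M^k\delta)$, and the $k$-th term has Lipschitz constant $O(M^ke^{-bM^k})$ in $(x_k,y)$, for some $b>0$.

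Cover the vectors $c$ and the points $\xi_u$ by $\delta$-nets as well. The probability that the first test vanishes for some $\chi$ and $c$ is

$$O\big(\delta^{\,l(l+3)/2-1-(2l-1)-(N-1)}\big)=O(\delta).$$

The probability that some test of the second kind vanishes is

$$O\big(\delta^{\,lq-(l-1)q-(2l-1)-(N-1)}\big)=O(\delta).$$

So almost surely no test vanishes, and by compactness all tests are bounded away from zero. For each $\chi$ and $c$, the gradient is then bounded below on the whole of one of the $q$ spheres. The $C^2$ bound extends this to a layer of uniform width $w$. Rescaling the $P_i$ gives (a) and (b). Q.E.D.

### The parameterization

Write $H_i=H^{P_i}$. Divide the radii into *stages* $[r_k,r_{k+1}]$ of length $k!+2(k+2)!$, starting from $r_1=1$. The *core* of stage $k$ is its middle interval of length $k!$. Let $I_i$ be the union of the cores with $j(k)=i$ and their reflections about zero. For a small $\kappa>0$, define amplitudes

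$$a_i(r)=\frac{\kappa^2}4\int_{I_i}\operatorname{sech}\big(\kappa(r-t)\big)\,dt.$$

They are even, and they satisfy $0<a_i\le\kappa$, $|a_i'|\le\kappa a_i$, and $|a_i''|\le\kappa^2a_i$. Thus $a_i(\xi):=a_i(r(\xi))$ is smooth, with $|Ja_i|=O(\kappa a_i)$. Until $\kappa$ is fixed below, all constants are independent of $\kappa$ and of the MDP.

Put

$$z_i(x,y)=\sum_{k\in\mathbb Z}\big[a_i(x,M^{-k})P_i(M^kx,M^ky)-a_i(0,M^{-k})P_i(0,M^k)\big].$$

With $\lambda=M^ky$, the point $(x,M^{-k})$ is at distance $|\log\lambda|$ from $\xi=(x,y)$. For $\kappa\le1/2$, the product rule shows that $J$ of the $k$-th term differs from $a_i(\xi)(JP_i)(M^k\xi)$ by

$$O\Big(\kappa a_i(\xi)\,(1+|\log\lambda|)\max(\lambda,1/\lambda)^{1/2}(\lambda+\lambda^2)e^{-\lambda}\Big).$$

These bounds are summable over $k$, and every term vanishes at $o$. So $z_i$ is $C^2$, and

$$Jz_i=a_iJH_i+O(\kappa a_i).\tag{7}$$

Identify $\mathbb H$ conformally with the unit ball, sending $o$ to the center. Apply Lemma 3 with the shells $\Sigma_h=\{r_{h^2}\le r\le r_{h^2+h}\}$. Then replace $z\circ\Psi$ by a real-analytic approximation, close enough to preserve both (7) and the bounded derivatives. These are our logits. We continue to regard them, and the path, as living on $\mathbb H$.

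### Stationary points

Fix an MDP. If $R$ is constant, there is nothing to prove. Otherwise (3) shows that the vector $g$ never vanishes. Put $c_i=a_ig_i$ and $G=\|c\|_1>0$. By (4) and (7),

$$J\rho=\sum_ic_iJH_i+O(\kappa G),\qquad\|dc\|_1\le O(\kappa)\,G\,ds.\tag{8}$$

In particular, $y|\nabla\rho|=O(G)$, and $\log G$ is $O(\kappa)$-Lipschitz.

At a stationary point, the gradient component of $\sum_ic_iJH_i$ is $O(\kappa G)$. By Lemma 5(a), for small $\kappa$ its Hessian component has Frobenius norm at least $G/2$. Being trace-free, it has an eigenvalue of at least $G/(2l)$. So $\nabla^2\rho$ has a positive eigenvalue when $\kappa$ is small.

At a stationary point, this property does not depend on the coordinates. By Lemma 4, almost every path tends to infinity. Fix such a path.

### The path moves steadily outward

For large $h$, consider the part of the path between its first visit to the outer boundary of $\Sigma_h$ and its last previous visit to the inner boundary. Let $\xi_0$ be its starting point. Let $\xi_{u+1}$ be its first point after $\xi_u$ at distance 2 from $\xi_u$, for as long as there is one.

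Between $\xi_u$ and $\xi_{u+1}$, the path crosses the layer that Lemma 5(b) gives for the vector $c(\xi_u)$. By (8), for small $\kappa$ we have $y|\nabla\rho|\ge G(\xi_u)/2$ on that layer. The change of coordinates is conformal on $\Sigma_h$, so (2) gives

$$\rho(\xi_{u+1})-\rho(\xi_u)\ge\tfrac w4\,G(\xi_u).\tag{9}$$

On a ball of radius $2/\kappa$, the function $G$ varies by a bounded factor. Summing (9) and using $y|\nabla\rho|=O(G)$ therefore gives

$$\operatorname{dist}(\xi_u,\xi_v)\ge c_0(v-u)\qquad\text{for }0\le v-u\le1/\kappa,$$

where $c_0>0$ is independent of $\kappa$ and of the MDP. Now fix $\kappa$ small enough for all the estimates above and for the stability of local quasi-geodesics to apply. From here on, constants may depend on $\kappa$ and on the MDP.

The geodesic $[\xi_0,\xi_v]$ stays near the sequence, so it stays in the region $r\ge r(\xi_0)-O(1)$. In hyperbolic space, the distance from $o$ to a geodesic $[\xi,\xi']$ is at most $\frac12\big(r(\xi)+r(\xi')-\operatorname{dist}(\xi,\xi')\big)+O(1)$. Hence

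$$r(\xi_v)\ge r(\xi_0)+\operatorname{dist}(\xi_0,\xi_v)-O(1).$$

For $u<v$, the point $\xi_u$ lies within $O(1)$ of this geodesic, and $r(\xi_u)\le r(\xi_0)+\operatorname{dist}(\xi_0,\xi_u)$. It follows that

$$r(\xi_v)-r(\xi_u)\ge\operatorname{dist}(\xi_u,\xi_v)-O(1)\ge c'(v-u)-O(1).\tag{10}$$

Thus the radius never falls back by more than a constant, and each unit interval of radii contains $O(1)$ of the points $\xi_u$.

### Each stage is a greedy update

For $h^2\le k<h^2+h$, let $p^k$ be the policy at the first $\xi_u$ with $r(\xi_u)\ge r_k$. Then $R(p^k)$ tends to the limiting performance of the path. We verify the hypotheses of Lemma 2, with $\mathcal K$ the union of the runs $h^2\le k\le h^2+h-2$.

Fix $k\in\mathcal K$, put $j=j(k)$, and consider the points $\xi_u$ from $p^k$ to $p^{k+1}$. By (7), one step changes $z_i$ by $O(a_i(\xi_u))$. The amplitude $a_i$ decays exponentially with the distance from $I_i$. So by (10), each logit other than $z_j$ changes by $O(e^{-\kappa(k+1)!})$ in total. This is hypothesis 1.

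Integrating (7) along rays from $o$ shows that all logits are $O(k!)$ throughout the stage. It also shows that $z_j=O((k-1)!)$ when the sequence first enters the core.

Suppose that $j$ is live and that $\Delta_j(p^k)$ has a positive limit along a subsequence. The negative case is symmetric. The product $F\Delta_j$ is independent of $p_j$, and the other coordinates change by $o(1)$. So $\Delta_j$ stays above a positive constant throughout the stage.

Since $F_j$ is multi-affine, nonnegative, and nonzero, it is at least a constant times $\prod_i\min(p_i,1-p_i)$. Therefore $g_j\ge e^{-O(k!)}$ throughout the stage.

From the first entry into the core until the first point beyond it, $a_j$ is bounded below. For each such step, (9) and the mean value theorem give

$$c_1\,g_j(z(\xi_u))\le g_j(\tilde z)\big(z_j(\xi_{u+1})-z_j(\xi_u)\big)+O\big(e^{-\kappa(k+1)!}\big),$$

where $c_1>0$, and $\tilde z$ differs from $z(\xi_u)$ only in coordinate $j$, by $O(1)$. By (4), the ratio $g_j(\tilde z)/g_j(z(\xi_u))$ lies between positive constants. The error term is $o(g_j)$. So for large $k$, each of these steps raises $z_j$ by at least a positive constant.

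There are at least $k!/2-1$ such steps, and they start from $z_j=O((k-1)!)$. By (10) and the decay of $a_j$, the rest of the stage changes $z_j$ by only $O(1)$. Hence $p_j^{k+1}\to1$, which is hypothesis 2.

Lemma 2 now gives $\rho(\theta_t)\to\rho^*$. Q.E.D.
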